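# How far pump shaping can lower the Petermann factor of a chaotic laser cavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly pumped chaotic cavity with $N\gg1$ open channels has a Petermann factor $K$ that grows essentially as $\sqrt N$. We determine how small $K$ can be made by adapting the gain to the individual cavity. We use the random-matrix model with fully transmitted channels, with or without time-reversal symmetry, in the linear regime at threshold. The number of amplified modes is at least $N$ and at most a power of $N$. Let $\varepsilon$ be the allowed spread of the amplification rate, in units of the inverse dwell time, and suppose $N^{-1/3}\ll\varepsilon\le1$. We prove that every gain distribution, local or not, has $K\ge c\,\varepsilon^{-2/3}$, and that some local pump profile has $K\le C\varepsilon^{-2/3}$. For $\varepsilon\ge1$ we prove $K\ge c\,\varepsilon^{-2}$. The constants are absolute. The bounds hold with probability tending to one when first the matrix dimension and then $N$ tend to infinity.

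## I. Introduction

Spontaneous emission gives a laser line a minimal width. For a cavity with decay rate $\Gamma_0$ that emits $I$ photons per unit time, this width is

$$\delta\omega=\tfrac12K\,\Gamma_0^2/I. \tag{1.1}$$

Schawlow and Townes [1] had $K=1$. Non-orthogonality of the modes increases $K$, which is then called the Petermann factor [2].

Schomerus, Frahm, Patra, and Beenakker [3] expressed $K$ through a residue of the scattering matrix and averaged it over chaotic cavities. For $N\gg1$ channels and $L\gg N$ competing modes they found $\langle K\rangle\sim\sqrt{N/\ln L}$ when time-reversal symmetry is broken. Their simulations indicate similar growth when it is preserved. Later work gave the full distribution of $K$ for one channel [4] and found the square-root law in a model of dielectric resonators [5].

These results assume uniform gain. In practice the pump can be shaped to suit the sample, which has been used to select the modes of random lasers [6]. Linewidth formulas for a given inhomogeneous pump are available [7], but they do not say what the best pump achieves. Is the large Petermann factor then a limit set by the cavity, or only by uniform pumping?

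Mathematically, the Petermann factor is a squared eigenvalue condition number. Its distribution is known for Gaussian non-Hermitian matrices [8]. An essentially optimal lower bound is known in the bulk spectrum of a deterministic matrix plus independent noise [9]. These results do not cover a perturbation that is chosen after the random matrix has been seen. Closest to that situation is the theorem of Haagerup, Kemp, and Speicher [10], by which the resolvent of a non-unitary $\mathscr R$-diagonal operator diverges with exponent $3/2$ at the outer edge of its spectrum. This tells how far a perturbation can move an eigenvalue. A bound on $K$ must also control the overlap of left and right eigenvectors, both at the edge and inside the spectrum. We know of no earlier bound on the Petermann factor of a chaotic cavity that holds for all pumps.

The paper is organized as follows. Section II defines the model and states the results. For fully transmitted channels and relative pump contrast $\varepsilon$, with $N^{-1/3}\ll\varepsilon\le1$, the smallest $K$ is of order $\varepsilon^{-2/3}$ with high probability. A fixed contrast therefore removes the growth with $N$, and a contrast of order $N^{-1/3}$ already lowers $K$ to order $N^{2/9}$. Section III proves the lower bound. Section IV obtains a pump that attains it up to a constant. Section V discusses what remains open. Two appendices contain the more technical estimates.

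## II. Petermann factor for inhomogeneous gain

### A. Model

We use the model of Ref. [3]. The closed cavity is an $M\times M$ matrix $H$ with distribution $\propto\exp(-\beta M\,{\rm tr}H^2/4\mu^2)$. It is real symmetric for $\beta=1$ and complex Hermitian for $\beta=2$. The mode spacing at the band center is $\Delta=\pi\mu/M$. The open cavity is described by

$$\mathcal H=H-iVV^\dagger,\qquad V^\dagger V=\mu, \tag{2.1}$$

where the real non-random $M\times N$ matrix $V$ represents $N$ fully transmitted channels. The inverse dwell time is $\Gamma_0=N\Delta/2\pi$. We choose units with $\Gamma_0=2$, so that $\mu/M=4/N$.

As in Ref. [3], only modes in a window of $L$ spacings compete for the gain. An eigenvalue $z$ is *in the window* if $|{\rm Re}\,z|\le\Lambda=L\Delta/2$. We assume $N\le L\le N^p$ for some fixed $p$.

The gain is a Hermitian matrix $G\ge0$, with smallest and largest eigenvalues $g_-$ and $g_+$. Its *contrast* is $(g_+-g_-)/\Gamma_0$. We call $G$ *local* if it is diagonal in the fixed basis in which $H$ is given, which plays the role of the position basis. The scattering matrix is

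$$S(\omega)=1-2iV^\dagger(\omega-\mathcal H-iG/2)^{-1}V. \tag{2.2}$$

We say that $G$ is *at threshold* if two conditions hold:

- For $0\le t<1$, all eigenvalues of $\mathcal H+itG/2$ in the window lie below the real axis.
- For $t=1$, at least one of them is real and none lies above the axis.

Let $\Omega$ be a real eigenvalue of $\mathcal H+iG/2$, with spectral projector $\Pi$. We define

$$K=\frac{\|{\rm Res}_\Omega S\|^2}{\Gamma_0^2}=\|V^\dagger\Pi V\|^2, \tag{2.3}$$

and put $K=\infty$ if $\Omega$ has a nontrivial Jordan block. Here $\|\cdot\|$ is the operator norm. For a simple eigenvalue and complete inversion, Kirchhoff's law gives $I\,\delta\omega=K\Gamma_0^2$ just below threshold [3]. This is Eq. (1.1), up to the usual factor of two. For uniform gain $G=\Gamma$ one has $K=(\Gamma/\Gamma_0)^2\|\Pi\|^2$, and $\|\Pi\|^2$ is the Petermann factor of Ref. [3]. We normalize by $\Gamma_0$ so that $K$ compares different pumps at equal output power.

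If there is no Jordan block, then $\Pi=\Psi(\Phi^\dagger\Psi)^{-1}\Phi^\dagger$, where the columns of $\Psi$ and $\Phi$ are orthonormal bases of the right and left eigenspaces. Every vector $\psi$ in either space satisfies the balance of loss and gain,

$$|V^\dagger\psi|^2=\tfrac12\psi^\dagger G\psi. \tag{2.4}$$

It follows that

$$\tfrac12g_-\|\Pi\|\le\sqrt K\le\tfrac12g_+\|\Pi\|,\qquad \|\Pi\|=1/s_{\min}(\Phi^\dagger\Psi), \tag{2.5}$$

where $s_{\min}$ denotes the smallest singular value.

### B. Results

An event holds *with high probability* if $\lim_{N\to\infty}\liminf_{M\to\infty}{\rm Prob}=1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Both theorems hold for $\beta=1$ and $\beta=2$.

**Theorem 1.** *With high probability the following holds for all $\varepsilon\ge N^{-1/3}$. For every $G\ge0$ of contrast at most $\varepsilon$, every real eigenvalue of $\mathcal H+iG/2$ in the window has*

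$$K\ge c\,\min(\varepsilon^{-2/3},\varepsilon^{-2}). \tag{2.6}$$

**Theorem 2.** *There is an absolute constant $C_0$ such that with high probability the following holds for all $C_0N^{-1/3}\le\varepsilon\le1$. There is a local gain $G$ at threshold, of contrast at most $\varepsilon$, for which every real eigenvalue of $\mathcal H+iG/2$ in the window has*

$$K\le C\varepsilon^{-2/3}. \tag{2.7}$$

In both theorems $G$ may depend on $H$.

## III. Lower bound

### A. Approximate modes of the passive cavity

A mode of a weakly modulated laser is an approximate mode of $\mathcal H$. The next proposition describes all approximate modes at once.

**Proposition.** *There are absolute constants $c_0,\sigma_0>0$ such that with high probability the following holds for all $z=\Omega-iy$ in the window and all $N^{-1/3}\le\sigma\le\sigma_0$.*

*(a) $s_{\min}(\mathcal H-\Omega)\ge c_0$.*

*(b) If $s_{\min}(\mathcal H-z)\le\sigma$, then $y\ge1-C\sigma^{2/3}\ge\frac12$.*

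*(c) If unit vectors $\psi,\phi$ satisfy $|(\mathcal H-z)\psi|\le\sigma$ and $|(\mathcal H-z)^\dagger\phi|\le\sigma$, then $|\phi^\dagger\psi|\le Cy\,\sigma^{1/3}$.*

*(d) $s_{\min}(\mathcal H+i)\le CN^{-1/3}$.*

Part (c) is the main estimate. Parts (b) and (c) are proved in this section, and parts (a) and (d) in Appendix A. We may take $\sigma_0\le\frac12$.

*Proof of Theorem 1.* Assume $K<\infty$. Write $G=2(y+E)$ with $y=(g_++g_-)/4$, so that $\|E\|\le\varepsilon/2$.

Suppose $\varepsilon\le\sigma_0$. All right and left unit eigenvectors at $\Omega$ satisfy the hypothesis of (c), with $z=\Omega-iy$ and $\sigma=\varepsilon$. Hence $\|\Pi\|\ge c/(y\varepsilon^{1/3})$. By (b) we have $g_-\ge2y-\varepsilon\ge y$. Equation (2.5) then gives $\sqrt K\ge c\,\varepsilon^{-1/3}$.

Suppose $\varepsilon>\sigma_0$. Let $\psi$ be a right or left unit eigenvector and put $w=|V^\dagger\psi|^2$, so that $w\ge g_-/2$. By (a) and Eq. (2.4),

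$$c_0^2\le\tfrac14|G\psi|^2\le\tfrac12g_+w\le(w+\varepsilon)w.$$

Thus $w\ge c/\varepsilon$ on both eigenspaces, and $\sqrt K\ge(c/\varepsilon)\|\Pi\|\ge c/\varepsilon$. ∎

### B. Reduction to the channel space

For $z=\Omega-iy$ with $y>0$, put

$$D=(H-z)^{-1},\qquad B=1-2iyD,\qquad k=y^{-1/2},\qquad \delta=1-k^2.$$

The matrix $B$ is unitary. We define

$$Z=\tfrac k2(1-B)V,\qquad \tilde Z=\tfrac k2(1-B^\dagger)V=-B^\dagger Z,\qquad Y=1-kV^\dagger Z. \tag{3.1}$$

The $N\times N$ matrix $Y=1-iV^\dagger DV$ is singular exactly at the eigenvalues of $\mathcal H$. It satisfies

$$Z^\dagger Z=1-\tfrac12(Y+Y^\dagger). \tag{3.2}$$

**Lemma 1.** *Fix $0<y_1\le1$ and allow constants to depend on $y_1$. With high probability the following holds for all $N^{-1/3}\le\sigma\le1$ and all $z$ in the grid $(\mathbb Z+i\mathbb Z)/N$ with $|\Omega|\le\Lambda+1$ and $y_1\le y\le N^{1/2}$.*

*(i) $\|Z\|,\|Y\|\le C$.*

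*(ii) If $s_{\min}(Y)\le\sigma$, then $y\ge1-C\sigma^{2/3}$.*

*(iii) If $|a|,|b|\le2$ and $|Ya|,|Y^\dagger b|\le\sigma$, then $|b^\dagger\tilde Z^\dagger Za|\le C\sigma^{1/3}$.*

Appendix A derives part (a) of the proposition from (i) at $y=1$, which fixes $c_0$. We now apply the lemma with $y_1=\min(1,c_0/4)$.

*Proof of (b) and (c).* By (a) we have $s_{\min}(\mathcal H-z)\ge c_0-|y|$. Since $VV^\dagger\ge0$, we also have $s_{\min}(\mathcal H-z)\ge-y$. For small $\sigma_0$ the hypotheses therefore force $y\ge c_0/2$. Both claims are trivial for $y\ge N^{1/9}$. Otherwise we move $z$ to the nearest grid point, which at most doubles $\sigma$.

Let $e=(\mathcal H-z)\psi$ and $a=kV^\dagger\psi$. Then

$$\psi=Za+De,\qquad Ya=kV^\dagger De,\qquad |a|^2=1-k^2\,{\rm Im}\,\psi^\dagger e.$$

By (i), $|Ya|\le C\sigma$, $|\psi-Za|\le C\sigma$, and $|a|=1+O(\sigma)$. Likewise $b=kV^\dagger\phi$ has $|Y^\dagger b|\le C\sigma$, $|\phi-\tilde Zb|\le C\sigma$, and $|b|=1+O(\sigma)$. Now (ii) gives (b), and (iii) gives (c). ∎

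The remainder of this section proves Lemma 1.

### C. Creation and annihilation operators

We work in the eigenbasis of $H$, with eigenvalues $\omega_j$. In this basis $V$ has the law of $XA$, where $A=(X^\dagger X/\mu)^{-1/2}$. The matrix $X$ is independent of the $\omega_j$ and has independent centered Gaussian entries of variance $4/N$, real for $\beta=1$ and complex for $\beta=2$.

As $M\to\infty$ at fixed $N$, we have $\|A-1\|\le1/N$ with probability tending to one. Replacing $X$ by $XA$ then changes $Z$ and $Y$ by $O(1/N)$, as long as they are bounded. It therefore suffices to prove Lemma 1 with $X$ in place of $V$.

The only information we need on the $\omega_j$ is the local semicircle law of Ref. [11] (Theorem 1.1 and Remark 1.3). In our units it gives, for each $l\ge1$ and uniformly for $z$ in compact subsets of the lower half-plane,

$$\limsup_{M\to\infty}\mathbb E\,\bigl|\tfrac{4i}N{\rm tr}D-1\bigr|^l\le C_l(Ny)^{-l}. \tag{3.3}$$

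Put $\eta=N^{-1/2}$. The quantity being averaged is subharmonic in $z$, so its value at a point is at most its mean over a disc of radius $N^{-1/4}/2$. Taking $l$ large, we find with high probability

$$\bigl|\tfrac{4i}N{\rm tr}D-1\bigr|\le\eta\quad\text{for all }|\Omega|\le\Lambda+N,\quad N^{-1/4}\le y\le N. \tag{3.4}$$

Cauchy's estimate then gives $(4y/N)|{\rm tr}D^2|\le2\eta$ in the range of Lemma 1. We fix eigenvalues with these properties, and we fix $z$.

The next step is to let the random matrices act on vector-valued polynomials in the real and imaginary parts of $X$, with scalar product $\langle f,g\rangle=\mathbb E f^\dagger g$. This way of bounding Gaussian matrices is used in Ref. [12], and approximate isometry relations for matrices of creation operators appear in Ref. [13]. We derive what we need.

Multiplication by $X_{jn}$ is $2N^{-1/2}(c_{jn}^\dagger+c'_{jn})$, where $c$ and $c'$ are bosonic annihilation operators. The two families coincide for $\beta=1$ and are independent for $\beta=2$. Polynomials of degree at most $d$ are the states with at most $d$ bosons. Thus

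$$kX=\ell+2kU^\dagger,\qquad \ell=\frac{2k}{\sqrt N}\sum_{j,n}|j\rangle\langle n|\,c_{jn}^\dagger,\qquad U=\frac1{\sqrt N}\sum_{j,n}|n\rangle\langle j|\,c'^\dagger_{jn}.$$

The commutation relations give

$$\ell^\dagger f(H)\ell=\frac{4k^2}N\Bigl[{\rm tr}f(H)+\sum_{j,n,n'}f(\omega_j)\,|n\rangle\langle n'|\,c_{jn'}^\dagger c_{jn}\Bigr],$$

$$U^\dagger U=1+\frac1N\sum_{j,j',n}|j\rangle\langle j'|\,c'^\dagger_{j'n}c'_{jn}. \tag{3.5}$$

On a state with $d$ bosons, each of the two sums splits into at most $d$ terms, one per boson. Each term exchanges an index of that boson with the index of the vector. In the first sum it also multiplies by $f(\omega_j)$. The sums therefore have norms at most $d\|f(H)\|$ and $d$, respectively.

Let $m=\lceil\sqrt N\rceil$. From now on, operator estimates refer to polynomials of degree at most $4m+4$. With $J=\frac12(B^\dagger-1)\ell$, Eqs. (3.4) and (3.5) give

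$$U^\dagger U=1+O(\eta),\qquad J^\dagger J=1+O(\eta),\qquad J^\dagger BJ=O(\eta), \tag{3.6}$$

as well as $\ell^\dagger BJ=1+O(\eta)$. Substitution into Eq. (3.1) yields

$$Z=BJ+k(1-B)U^\dagger,\qquad Y=2k(J^\dagger U^\dagger-UZ)+O(\eta). \tag{3.7}$$

In particular, $Z$ and $Y$ are bounded by $C$ on these polynomials. Equations (3.6) and (3.7) remain true when $(B,J,Z,Y)$ is replaced by $(B^\dagger,\tilde J,\tilde Z,Y^\dagger)$, where $\tilde J=-BJ$.

### D. Overlap of left and right vectors

**Lemma 2.** *Let $a,b$ be $\mathbb C^N$-valued polynomials of degree at most $4m$ and norm at most $1$. Suppose that $|Ya|,|Y^\dagger b|\le r^3$, where $r\ge\eta^{1/4}$. Then*

$$\delta|a|^2\ge-Cr^2,\qquad |\langle\tilde Zb,Za\rangle|\le Cr. \tag{3.8}$$

*Proof.* We may assume $r\le1$. Define

$$\psi=Za,\quad x=kU^\dagger a,\quad q=a-J^\dagger x,\quad u=x-JJ^\dagger x,\quad \rho=kU\psi-J^\dagger x.$$

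By Eq. (3.7), $\rho=-\frac12Ya+O(\eta)=O(r^3)$ and

$$\psi=x+B(Jq-u)=JJ^\dagger x+BJq+(1-B)u. \tag{3.9}$$

Equation (3.2) gives $|\psi|^2=|a|^2+2{\rm Re}\langle a,\rho\rangle+O(\eta)$.

We first bound $u$. We have $|u|^2=|x|^2-|J^\dagger x|^2+O(\eta)$, where $|x|^2\le k^2|a|^2+O(\eta)$ and $J^\dagger x=kU\psi-\rho$. Therefore

$$|u|^2\le2{\rm Re}\langle kU\psi-k^2a,\rho\rangle+O(\eta).$$

Since $kU\psi=a-q+\rho$, it follows that

$$|u|^2\le Cr^3\bigl(|\delta||a|+|q|+r\bigr). \tag{3.10}$$

Next we take the squared norm of the last expression in Eq. (3.9). Using Eq. (3.6) and $|J^\dagger x|^2=k^2|\psi|^2+O(r^3)$, we obtain

$$|q|^2=\delta|a|^2+O(|u|+r^3). \tag{3.11}$$

Because $\delta$ is bounded, this implies $|\delta||a|\le C(|q|+|u|^{1/2}+r)$. We insert this into Eq. (3.10) and apply Young's inequality, with the result

$$|u|^2\le Cr^3(|q|+r). \tag{3.12}$$

By Young's inequality again, the error term in Eq. (3.11) is at most $\frac12|q|^2+Cr^2$. Hence

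$$\tfrac12|q|^2\le\delta|a|^2+Cr^2, \tag{3.13}$$

which proves the first claim.

Define $\phi=\tilde Zb$ and $x',q',u'$ in the same way, starting from $b,B^\dagger,\tilde J$. They obey the same estimates, and

$$\phi=x'-Jq'-B^\dagger u'=-BJ\tilde J^\dagger x'-Jq'+(1-B^\dagger)u'. \tag{3.14}$$

Let $s=\langle\phi,\psi\rangle$. The first terms of the last expressions in Eqs. (3.9) and (3.14) are orthogonal up to $O(\eta)$, so

$$|s|\le C\bigl(|q|+|q'|+|u|+|u'|+\eta\bigr).$$

If $\delta\le r^2$, then Eqs. (3.12) and (3.13) give $|s|\le Cr$. This covers the edge of the spectrum.

Inside the spectrum $q$ need not be small, and we use another identity. From $\phi=-Jb+(1-B^\dagger)x'$ we get, exactly,

$$\langle b,\rho\rangle=\langle x',\psi\rangle-\langle Jb,x\rangle=s-\langle\phi-x',\psi-x\rangle+\langle x',Bx\rangle. \tag{3.15}$$

By Eqs. (3.6), (3.9), and (3.14),

$$|\langle\phi-x',\psi-x\rangle|\le C\bigl(|q||u'|+|q'||u|+|u||u'|+\eta\bigr).$$

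For the last term of Eq. (3.15), write $x'=\tilde J\tilde J^\dagger x'+u'$ and $Bx=-\tilde JJ^\dagger x+Bu$. Both $\tilde J^\dagger u'$ and $\tilde J^\dagger Bu=-J^\dagger u$ are $O(\eta)$. Since $J^\dagger x=kU\psi+O(r^3)$ and $\tilde J^\dagger x'=kU\phi+O(r^3)$, we find

$$\langle x',Bx\rangle=-k^2s+O(|u||u'|+r^3).$$

Equation (3.15) thus becomes

$$|\delta s|\le C\bigl(r^3+|q||u'|+|q'||u|+|u||u'|\bigr).$$

If $\delta>r^2$, then $|q|,|q'|\le C\delta^{1/2}$ and $|u|,|u'|\le Cr^{3/2}\delta^{1/4}$. Therefore

$$|s|\le C\bigl(r^3\delta^{-1}+r^{3/2}\delta^{-1/4}\bigr)\le Cr.\qquad ∎$$

### E. From polynomials to individual cavities

**Lemma 3.** *Let $F$ be a Hermitian $n\times n$ matrix whose entries are Gaussian polynomials of degree at most $4$. Suppose that $f_-\le\langle a,Fa\rangle\le f_+$ for all unit vectors $a$ of degree at most $4m$. Then, for $0<\theta\le1$,*

$${\rm Prob}\bigl[\lambda_{\min}(F)\le f_--\theta(f_+-f_-)\bigr]\le4n\,e^{-2m\sqrt\theta}.$$

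*Proof.* Let $T$ be the Chebyshev polynomial of degree $m$, rescaled to the interval $[f_-,f_+]$. Let $F_c$ be the compression of $F$ to degree at most $4m$. For a constant vector $e$ we have $T(F)e=T(F_c)e$, because each factor $F$ raises the degree by at most $4$. Summing over a basis gives $\mathbb E\,{\rm tr}\,T(F)^2\le n$. At any point not exceeding $f_--\theta(f_+-f_-)$ we have $|T|\ge\frac12(1+2\sqrt\theta)^m\ge\frac12e^{m\sqrt\theta}$. Markov's inequality completes the proof. ∎

*Proof of Lemma 1.* Part (i) follows from Lemma 3 applied to $-Z^\dagger Z$ and $-Y^\dagger Y$ with $\theta=1$. It fails with probability at most $CNe^{-\sqrt N}$.

For (ii), suppose that $\delta<-C\sigma^{2/3}$ with $C$ large. Lemma 2 with $b=0$ and $r^3=3\sigma$ shows that $|Ya|\ge3\sigma$ for all unit polynomials of degree at most $4m$. The lemma applies because $\sigma^{4/3}\ge N^{-4/9}\ge\eta$. Lemma 3, with $F=Y^\dagger Y$ and $\theta=c\sigma^2$, then gives $s_{\min}(Y)\ge2\sigma$.

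For (iii), take polynomials with $|a|^2+|b|^2=1$ and put $t^2=|Ya|^2+|Y^\dagger b|^2$. Lemma 2 with $r^3=\sigma+t$ gives

$$|\langle\tilde Zb,Za\rangle|\le C_1\sigma^{-5/3}(\sigma^2+t^2).$$

With $\alpha=\sigma^{5/3}/2C_1$, the matrix

$$F=\begin{pmatrix}Y^\dagger Y&-\alpha Z^\dagger\tilde Z\\-\alpha\tilde Z^\dagger Z&YY^\dagger\end{pmatrix}$$

therefore satisfies the hypothesis of Lemma 3 with $f_-=-\sigma^2$ and $f_+=C$. Taking $\theta=c\sigma^2$, we obtain $F\ge-2\sigma^2$ for the random matrix itself. For the vectors in (iii), with a suitable phase of $b$, this says $2\alpha|b^\dagger\tilde Z^\dagger Za|\le18\sigma^2$.

Each failure probability is at most $CN\exp(-cN^{1/6})$. A union bound over the grid and over dyadic values of $\sigma$ completes the proof. ∎

## IV. A pump that attains the bound

The sensitivity of an eigenvalue to perturbations is its condition number [14]. If a pole has a large Petermann factor, a small extra modulation of the pump will therefore lift it much closer to the real axis. We put a price on modulation, as in Ekeland's variational principle [15], and minimize the depth of the pole plus this price. At the minimum the Petermann factor cannot be large.

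### A. Steering a pole

We need to know that a local pump can turn an approximate mode into an exact one. The proof is given in Appendix B.

**Lemma 4.** *There are absolute constants $t_0,C_2$ such that the following holds with high probability. Let $g$ be real and diagonal with $\|g\|\le1$, let $|z|\le2\Lambda$, and let $\psi$ be a unit vector with $|(\mathcal H+ig-z)\psi|\le t\le t_0$. For $\beta=1$ assume also that $|\psi^T\psi|\le\frac12$. Then there are a real diagonal $h$ and a real $\nu$, with $\|h\|,|\nu|\le C_2t$, such that $z+\nu$ is an eigenvalue of $\mathcal H+i(g+h)$.*

The extra condition for $\beta=1$ will hold automatically. In that case $\mathcal H$ is symmetric, so part (c) of the proposition applies with $\phi=\psi^*$. It gives $|\psi^T\psi|\le\frac12$ whenever $z$ is in the window, $y\le2$, and $|(\mathcal H-z)\psi|$ is below a small absolute constant.

### B. Proof of Theorem 2

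We may assume $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$, since the pump for $\varepsilon_0$ also serves for larger $\varepsilon$. Put $\sigma=\varepsilon/2$.

Let $\mathcal S$ be the set of pairs $(g,z)$ such that $g$ is real and diagonal, $\|g\|\le\sigma$, and $z=\Omega-iy$ is an eigenvalue of $\mathcal H+ig$ in the window. This set is compact. By part (d) of the proposition and Lemma 4, it contains a pair with $y=1$ and $\|g\|\le CN^{-1/3}$. For large $C_0$ this norm is at most $\sigma/4$.

For $\lambda\ge1$, let $(g,z)$ minimize

$$y+\lambda\|g\| \tag{4.1}$$

over $\mathcal S$. Comparison with the pair just found gives

$$y+\lambda\|g\|\le1+\lambda\sigma/4. \tag{4.2}$$

We choose $\lambda=4C\sigma^{-1/3}$, with the constant $C$ of part (b). Then (b) gives $y\ge1-\lambda\sigma/4$. It follows that $\|g\|\le\sigma/2$ and $|y-1|\le C\sigma^{2/3}$. The pump is

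$$G=2(y+g). \tag{4.3}$$

It is local and positive, and its contrast is at most $2\|g\|\le\varepsilon$.

*The pump is at threshold.* Let $0\le t\le1$, and let $\Omega'-iy'$ be an eigenvalue of $\mathcal H+itg$ in the window. Minimality gives $y'+\lambda t\|g\|\ge y+\lambda\|g\|$, so $y'\ge y$. The corresponding eigenvalue of $\mathcal H+itG/2$ has imaginary part $ty-y'$. This is negative for $t<1$ and non-positive for $t=1$. At $t=1$ the number $\Omega$ is a real eigenvalue. Every other real eigenvalue in the window also comes from a minimizer of (4.1), so it suffices to treat $\Omega$.

*The Petermann factor is small.* Let $\zeta=\tau(i\mp1)$, with the sign chosen so that $\zeta$ points away from the nearest end of the window. We claim that for all sufficiently small $\tau>0$,

$$s_{\min}(\mathcal H+ig-z-\zeta)\ge\frac{\tau}{2C_2\lambda}. \tag{4.4}$$

Otherwise Lemma 4 provides $h$ and $\nu$, of size at most $\tau/2\lambda$, for which $z+\zeta+\nu$ is an eigenvalue of $\mathcal H+i(g+h)$. The new pair lies in $\mathcal S$, because $\|g\|<\sigma$ and $|\nu|\le\tau/2$. Its depth $y$ is smaller by $\tau$, while the second term of (4.1) has grown by at most $\tau/2$. This contradicts minimality.

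By Eq. (4.4), the resolvent of $\mathcal H+ig$ has a first-order pole at $z$, and its residue satisfies

$$\|\Pi\|\le2\sqrt2\,C_2\lambda. \tag{4.5}$$

Equation (2.5) now gives $\sqrt K\le C\varepsilon^{-1/3}$. ∎

For this pump $g_\pm/\Gamma_0=1+O(\varepsilon^{2/3})$. Hence $K$ agrees with the non-orthogonality factor $\|\Pi\|^2$ up to a relative error $O(\varepsilon^{2/3})$.

### C. Lowest threshold

The same argument shows how far the threshold can be lowered. Let $C_0N^{-1/3}\le\varepsilon\le\varepsilon_0$, and write $\bar g=(g_++g_-)/2$. By (b), every pump at threshold with contrast at most $\varepsilon$ has $\bar g\ge\Gamma_0(1-C\varepsilon^{2/3})$.

For the converse, minimize (4.1) with $\lambda=c\,\sigma^{-1/3}$ and a small constant $c$. We decrease $\varepsilon_0$ if necessary, so that $\lambda\ge1$. If the minimizer had $\|g\|<\sigma$, then Eq. (4.5) would hold, contradicting (c). Hence $\|g\|=\sigma$, and Eq. (4.2) gives $y\le1-3\lambda\sigma/4$. The pump (4.3) is again at threshold, and $\bar g\le2(y+\sigma)$. With high probability, the lowest threshold therefore satisfies

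$$c\,\varepsilon^{2/3}\le1-\bar g_{\min}/\Gamma_0\le C\varepsilon^{2/3}. \tag{4.6}$$

## V. Discussion

The growth of the Petermann factor with $N$ found in Ref. [3] depends on the uniformity of the pump. For $C_0N^{-1/3}\le\varepsilon\le1$, the narrowest line that the model allows has a width of order $\varepsilon^{-2/3}\Gamma_0^2/I$. A local pump reaches this order, and non-local gain can improve only the constant.

Part (c) of the proposition does not use the form of the perturbation. It bounds the condition number after any modification of the cavity of norm at most $\sigma$, including a change of refractive index.

Two ranges of contrast remain open. For $\varepsilon<N^{-1/3}$, Theorem 1 gives only $K\ge cN^{2/9}$. If the law $\varepsilon^{-2/3}$ continues there, it meets the uniform-pump value $\sqrt N$ at $\varepsilon\sim N^{-3/4}$, but we have not proved this. For $\varepsilon\gg1$ we have not shown that the bound $c\,\varepsilon^{-2}$ can be attained.

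The pump of Theorem 2 is defined by a minimization that requires knowledge of the cavity, and it may vary from one site to the next. We have not excluded that several modes reach threshold together, in which case the bound holds for each. Tunnel barriers in the opening and gain saturation are not covered.

## Appendix A: Parts (a) and (d) of the proposition

*Part (a).* It suffices to consider $\Omega$ on the grid. We take $y=1$. Let $P_0$ project on the eigenvalues of $H$ with $|\omega_j-\Omega|\le1$. By Eq. (3.4) its rank is at most $2|{\rm Im\,tr}D|\le0.6N$.

A real or complex standard Gaussian matrix with $N$ rows and at most $0.6N$ columns has smallest singular value at least $c\sqrt N$, except with probability $e^{-cN}$ [16]. Hence, with high probability, $|V^\dagger P_0\psi|\ge c|P_0\psi|$ for all $\psi$ and all grid points.

Put $f=(1-P_0)(H-\Omega)^{-1}$. On the spectrum of $H$ we have $|f|\le\sqrt2|D|$ and $|f-D|\le\sqrt2|D|^2$. Lemma 1(i) therefore gives $\|fV\|\le C$ and $\|V^\dagger fV\|\le C$.

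Let $\psi$ be a unit vector, and suppose that $e=(\mathcal H-\Omega)\psi$ has norm $t\le1$. Then $a=V^\dagger\psi$ satisfies $|a|^2=-{\rm Im}\,\psi^\dagger e\le t$, and

$$(1-P_0)\psi=f(iVa+e).$$

So both $(1-P_0)\psi$ and $V^\dagger(1-P_0)\psi$ are $O(\sqrt t)$. The same then holds for $V^\dagger P_0\psi$, and hence for $P_0\psi$. We conclude that $1\le C\sqrt t$. ∎

*Part (d).* We take $z=-i$, so that $k=1$, and use the operators of Sec. III C. Let $d=\lfloor N^{1/3}\rfloor$ and $w_j=\min(j,d-j)$. For a constant unit vector $e\in\mathbb C^N$, define

$$a=\sum_{j=0}^dw_j(UJ)^je,\qquad a'=\sum_{j=0}^{d-1}w_{j+1}(UJ)^je.$$

The vectors $(UJ)^je$ have different boson numbers, so they are orthogonal. Their norms are $1+O(d\eta)$. Hence $|a-a'|\le C|a|/d$. Since $a=UJa'$, Eqs. (3.6) and (3.7) give

$$U^\dagger a=Ja'+O(\eta|a|),\qquad Za=Ja'+O(|a|/d),\qquad |Ya|\le C_3|a|/d.$$

Let $\mathcal A$ be the event $s_{\min}(Y)\le2C_3/d$. Its complement carries at most a quarter of $\mathbb E|a(X)|^2$. A Gaussian polynomial of degree $2d$ satisfies $\mathbb E|a|^4\le9^{2d}(\mathbb E|a|^2)^2$, by hypercontractivity [17]. The Cauchy–Schwarz inequality then gives ${\rm Prob}(\mathcal A)\ge\frac9{16}81^{-d}$.

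The bound $\|Z\|\le C$ fails with the much smaller probability $CNe^{-\sqrt N}$. For large $N$, the event $\mathcal A'=\mathcal A\cap\{\|Z\|\le C\}$ thus has probability at least $100^{-d}$.

For a standard Gaussian vector and any measurable set, the probability of the set times the probability of lying farther than $s$ from it is at most $e^{-s^2/4}$ [18]. With high probability, $X$ is therefore within Hilbert–Schmidt distance $C\sqrt{d/N}\le CN^{-1/3}$ of a point of $\mathcal A'$. A displacement of norm $s$ from such a point changes $Y$ by at most $2\|Z\|s+s^2$. Thus $s_{\min}(Y)\le CN^{-1/3}$, and the same holds with $V$ in place of $X$.

It remains to pass from $Y$ to $\mathcal H$. Let $R=(\mathcal H-i)^{-1}$. The identity $-{\rm Im}\,\chi^\dagger(\mathcal H-i)\chi=|\chi|^2+|V^\dagger\chi|^2$ and its analogue for the adjoint give

$$\|R\|\le1,\qquad\|V^\dagger R\|\le1,\qquad\|RV\|\le1. \tag{A1}$$

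Take a unit vector $a\in\mathbb C^N$ with $|Ya|\le CN^{-1/3}$, and set $\psi=Za-iRVYa$. Since $(\mathcal H+i)Za=iVYa$, we have $(\mathcal H+i)\psi=2RVYa$. By Eqs. (3.2) and (A1), this residual is $O(N^{-1/3})$, while $|\psi|=1+O(N^{-1/3})$. ∎

## Appendix B: Proof of Lemma 4

Let $P$ project on the $n$ eigenvectors of $H$ whose eigenvalues are closest to zero. The number $n$ will depend on $N$ and $L$, but not on $M$. We first establish two properties that hold with high probability.

*Distant modes are negligible.* Equation (3.3) at $z=-iw$, with $w\ge1$ fixed and $M$ large, gives

$$\mathbb E\,\#\{j:|\omega_j|\le w\}\le CNw,\qquad \mathbb E\sum_{|\omega_j|>w}\omega_j^{-2}\le CN/w.$$

By choosing $w$ and then $n$ large, we can make ${\rm tr}\,(1-P)(1+H^2)^{-1}$ as small as we wish, with probability at least $1-1/N$. This trace bounds $\|(1-P)(H-i)^{-1}\|^2$. Given the eigenvalues, four times this trace is the mean of $\|(1-P)(H-i)^{-1}V\|_{\rm HS}^2$. We also have

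$$R=(H-i)^{-1}(1+iVV^\dagger R)=(1+iRVV^\dagger)(H-i)^{-1}.$$

By Eq. (A1) we can therefore fix $n$ so that, with high probability,

$$\|(1-P)R\|\le\frac1{N\Lambda},\qquad\|R(1-P)\|\le\frac1{N\Lambda}. \tag{B1}$$

*Local pumps produce any matrix on the range of $P$.* Let $E=PEP$ be Hermitian, and real if $\beta=1$. We claim that

$$E=PhP\ \text{ for some real diagonal }h\text{ with }\|h\|\le C\|E\|_{\rm HS}. \tag{B2}$$

The compact convex set $\{PhP:\|h\|\le1\}$ has support function $Q\mapsto\sum_x|Q_{xx}|$, where $Q$ runs over the same matrices as $E$. It thus suffices to show that $\sum_x|Q_{xx}|\ge c\|Q\|_{\rm HS}$.

The $n$ eigenvectors form a Haar-distributed frame. Such a frame can be written as $\Xi(\Xi^\dagger\Xi)^{-1/2}$, with $\Xi$ a standard Gaussian $M\times n$ matrix. Let $\hat Q$ be the $n\times n$ matrix of $Q$ in this frame, and let $\xi$ be a standard Gaussian $n$-vector. By the law of large numbers,

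$$\sum_x|Q_{xx}|\to\mathbb E|\xi^\dagger\hat Q\xi|\qquad(M\to\infty),$$

in probability and uniformly for $\|\hat Q\|_{\rm HS}=1$. The second moment of $\xi^\dagger\hat Q\xi$ is at least $\|\hat Q\|_{\rm HS}^2$. By hypercontractivity and Hölder's inequality, its first absolute moment is then at least $c\|\hat Q\|_{\rm HS}$, with $c$ independent of $n$. This proves (B2).

*Iteration.* We correct the residual step by step, as in the proof of the open mapping theorem. Suppose that the current data satisfy $\|g\|\le2$ and $|z|\le3\Lambda$, that $\psi$ is within $1/20$ of the initial unit vector, and that $e=(\mathcal H+ig-z)\psi$ has norm at most $t\le1$.

Since $\psi=R[e+(z-i-ig)\psi]$, Eq. (B1) gives $|(1-P)\psi|\le C/N$. Put

$$\chi=P\psi,\qquad \nu=\frac{{\rm Re}\,\chi^\dagger e}{|\chi|^2},\qquad v=i(Pe-\nu\chi).$$

Then $\chi^\dagger v$ is real and $|\nu|,|v|\le Ct$.

We look for a matrix $E$ as in (B2) with $E\chi=v$. For $\beta=2$ let $A_1=\chi$ and $A_2=v$. For $\beta=1$ let $A_1=({\rm Re}\,\chi,{\rm Im}\,\chi)$ and $A_2=({\rm Re}\,v,{\rm Im}\,v)$. In both cases $A_1^\dagger A_2$ is Hermitian, because $\chi^\dagger v$ is real. Moreover $A_1^\dagger A_1\ge c$. For $\beta=1$ this follows from the hypothesis on $\psi^T\psi$, since the eigenvalues are $\frac12(|\chi|^2\pm|\chi^T\chi|)$.

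With $A_1^+=(A_1^\dagger A_1)^{-1}A_1^\dagger$, the matrix

$$E=A_2A_1^++(A_2A_1^+)^\dagger-(A_1^+)^\dagger A_1^\dagger A_2A_1^+$$

is of the required type. It satisfies $EA_1=A_2$ and $\|E\|_{\rm HS}\le Ct$. Let $h$ be given by (B2).

After the replacements $g\to g+h$ and $z\to z+\nu$, the residual of $\psi$ is $e_1=e+(ih-\nu)\psi$. It has norm at most $Ct$, and by construction

$$Pe_1=iPh(1-P)\psi=O(t/N).$$

We now replace $\psi$ by $\psi-R(1-P)e_1$. By Eq. (B1) this changes $\psi$ by $O(t/N\Lambda)$. The updated operator $\mathcal H+ig-z$ equals $R^{-1}$ plus a matrix of norm $O(\Lambda)$. The new residual is therefore $Pe_1+O(t/N)$, whose norm is at most $t/2$ for large $N$.

Repeating this step, we obtain changes in $g$, $z$, and $\psi$ that form geometric series with sums at most $Ct$. For small $t_0$ the assumptions of the step remain valid throughout. The limit is a nonzero exact eigenvector. ∎
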